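# Minimax Estimation Under Informative Sampling When the Weights Carry Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint models for a survey response and its inclusion probability are meant to discard the variation in the weights that is unrelated to the response. We show that this can be done without modelling either the related or the unrelated part. Suppose that the $N$ population units are i.i.d. and that each inclusion probability is an informative factor times independent noise of mean one, with only the product observed. If the informative factor is at least a known $1/\gamma$, then under Poisson sampling with known expected size a convex program estimates the mean of a response in $[-1,1]$ with mean squared error at most $45\gamma^2/N$. No smoothness is assumed, the noise distribution is unknown and otherwise arbitrary, and the weights may have infinite variance. We extend the bound to weakly dependent designs and to moment conditions on the informative factor. For Poisson sampling we prove matching lower bounds over a stated range of the design constants. Under Poisson sampling with the informative factor bounded below, we also obtain the usual entropy rate in $L_1$ for general population models and, when the response is not determined by its weight, asymptotically exact confidence intervals.

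## 1. Introduction

An analyst of survey data usually receives one weight per respondent. That weight is the product of several stages of selection. Some stages are related to the response, and ignoring them causes bias. Others are unrelated to it, and weighting for them only adds variance. An analyst who could see the two factors would weight by the first alone, but only their product is released.

León-Novelo and Savitsky (2019) address this by modelling the response and the inclusion probability jointly. In their models the log inclusion probability is a regression function plus independent normal noise. They argue that the resulting posterior discards the noise, so that its accuracy should depend on a lower bound for the smoothed inclusion probabilities and not for the raw ones. This leaves a basic question. Does the gain come from the weight model, or is it a property of the sampling problem?

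We show that independence of the noise is enough. We keep the product form and drop the rest of the weight model. The informative factor may be an arbitrarily rough function of any number of variables, observed or not, so it generally cannot be estimated for any sampled unit. Even so, if that factor is bounded below and the noise is bounded above, bounded population means can be estimated at rate $n^{-1/2}$, however often the raw probabilities come close to zero.

The cost of the noise is controlled by its *largest* value. Let $K$ bound the ratio of the noise to its mean, and let $\Gamma$ bound the ratio of the mean of the informative factor to its minimum. Consider Poisson sampling with expected size $n$, where $K\ge4$, $\Gamma\ge K^2$ and $K\Gamma^2\le n\le N/(2K)$. Then the minimax mean squared error has order

- $K\Gamma/n$ if the noise distribution is known;
- $K\Gamma^2/n$ if it is unknown.

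The usual weighted mean is not even uniformly consistent over the same class.

### 1.1 Review of Methods for Highly Variable Weights

One class of methods uses the weights as released. The pseudo posterior theory of Savitsky and Toth (2016) bounds the raw inclusion probabilities away from zero. Morikawa, Terada and Kim (2025) derive efficiency bounds when the distribution of the weights is unrestricted, and Morikawa, Kim and Chang (2026) give a calibrated Bayesian bootstrap based on their score. For a parametric population model, that score is proportional to $1/E(\pi^{-1}\mid x,y)$. It vanishes when the sampled weights have infinite conditional variance.

A second class trims large weights. Khan and Tamer (2010) show that probabilities near zero can rule out root-$n$ estimation. Ma and Wang (2020) and Sasaki and Ura (2022) correct the trimming bias by assuming that the regression of the response on the probability is smooth near zero. With infinite variance their rates remain slower than $n^{-1/2}$.

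A third class models the weights. It includes the sample likelihood of Pfeffermann, Krieger and Rinott (1998), the weight smoothing of Beaumont (2008) and Kim and Skinner (2013), the posterior of León-Novelo and Savitsky (2019), and the likelihood procedure of Morikawa, Kim and Chang (2026). These remove the noise by estimating a regression of the weight on the survey variables, and they can be biased when that regression is misspecified. We know of no earlier root-$n$ result for the product model that needs neither such a regression nor a second moment of the weights.

Several of our tools are borrowed. The estimating equation is the cross-relation of blind channel identification (Xu, Liu, Tong and Kailath, 1995). The main inequality rests on the classical fact that a filter and its time reversal have the same power spectrum. Inversion of known noise appears in Belomestny and Goldenshluger (2020) and, as a way to construct weights, in Eckles, Ignatiadis, Wager and Wu (2025). Our bias correction follows the Riesz representer approach, as in Hirshberg and Wager (2021).

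Section 2 constructs the estimators. Section 3 states their rates, the lower bounds, and the consequences for coverage and for population models. Section 4 gives examples, and Section 5 is a discussion. Proofs are in the Supplementary Material.

## 2. Estimators under a Multiplicative Weight Model

The population consists of $N$ i.i.d. triples $(Z_i,M_i,\xi_i)$. Here $Z_i$ is the survey record, $M_i>0$ is the informative factor and $\xi_i>0$ is the noise. We assume that $\xi$ is independent of $(Z,M)$, and normalize so that $EM=E\xi=1$. The inclusion indicators $\delta_i$ satisfy

$$
\pi_i=\Pr(\delta_i=1\mid\text{population})=\lambda p_i,\qquad p_i=M_i\xi_i. \tag{1}
$$

The common factor $\lambda\in(0,1]$ may depend on the population, as it does when size measures are normalized by their total. Define $n$ by

$$
1/n=E\{1/(N\lambda)\},
$$

which we assume finite. When $\lambda$ is constant, $n=N\lambda$ is the expected sample size. We observe $(i,Z_i,\pi_i)$ for the units with $\delta_i=1$.

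The homoscedastic models of León-Novelo and Savitsky take $\log M$ to be a parametric function of $Z$ and $\log\xi$ to be normal. We do not require $M$ to be a function of $Z$. Consequently (1) remains true when part of the record is discarded.

### 2.1 Known Noise Distribution

When the noise distribution is known, the weights can be bounded without introducing any bias.

**Theorem 1.** *Suppose $0<\xi\le K$ and $E\xi=1$. For every $x>0$ and $c\in\{1,2\}$ there is a continuous function $\chi$, determined by $x$, $c$, $K$ and the law of $\xi$, such that*

$$
|\chi(p)|\le (Kp/x)^{c/2}\quad(p>0),\qquad E\chi(m\xi)=1\quad(m\ge x),
$$

*and $0\le E\chi(m\xi)\le1$ for all $m>0$.*

Suppose that $\lambda=n/N$ is known and $M\ge1/\Gamma$. Take $x=1/\Gamma$ and put $\tilde w_i=\chi(p_i)/\pi_i$. Then

$$
E(\delta_i\tilde w_i\mid Z_i,M_i)=1,
$$

so every weighted total is unbiased over the design and the noise. With $c=2$ we have $|\tilde w_i|\le K\Gamma N/n$. With $c=1$ and Poisson sampling, $N^{-1}\sum_i\delta_i\tilde w_i\phi(Z_i)$ has variance at most $K\Gamma E\phi(Z)^2/n$. The new weights may be negative.

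For example, let $\xi$ be uniform on $(0,2)$, so that the sampled weights have infinite variance. For $c=2$ one can take $\chi(p)=p/x$ for $p\le2x$ and $\chi(p)=1$ otherwise. Every weight above a threshold is then replaced by *twice* that threshold.

### 2.2 Unknown Noise Distribution

For a function $\phi$ with $|\phi|\le1$, consider the trimmed Horvitz–Thompson estimator as a function of its trimming level $u>0$, together with its population counterpart:

$$
\hat T_\phi(u)=\frac1N\sum_{i=1}^N\frac{\delta_i}{\pi_i}\phi(Z_i)\mathbf 1\{\pi_i>u\},\qquad
T_\phi(u)=E[\phi(Z)\mathbf 1\{M\xi>u\}].
$$

Thus $\hat T_\phi(\lambda u)$ estimates $T_\phi(u)$. For a candidate distribution $G$ of $(Z,M)$, define the residual curve

$$
\hat R_{G,\phi}(u)=\int\{\phi(z)\hat T_1(u/m)-\hat T_\phi(u/m)\}\,G(dz,dm). \tag{2}
$$

Replacing $\hat T$ by $T$ gives

$$
R_{G,\phi}(u)=E\big[\{\phi(Z')-\phi(Z)\}\mathbf 1\{M'M\xi>u\}\big], \tag{3}
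$$

where $(Z',M')\sim G$ is independent of $(Z,M,\xi)$. If $G$ is the true distribution $G_0$, then (3) is zero by symmetry, whatever the law of the noise.

To estimate the mean $\theta=EY$ of a response $Y\in[-1,1]$, take the record space to be $[-1,1]$, with $Z=Y$ and $\phi(y)=y$, and drop $\phi$ from the notation for residual curves. For $q\in[1,\infty]$ and $\Gamma\ge1$, let

$$
\mathcal G=\Big\{G:\ \int m\,dG\le1,\ \ \Big(\int m^{-q}\,dG\Big)^{1/q}\le\Gamma\Big\}.
$$

For $q=\infty$ the second constraint means $m\ge1/\Gamma$. Write $\|h\|^2=\int_0^\infty h(u)^2du$. Choose $\hat G\in\mathcal G$ and define $\hat\theta$ by

$$
\|\hat R_{\hat G}\|\le\inf_{G\in\mathcal G}\|\hat R_G\|+N^{-1/2},\qquad \hat\theta=\int y\,d\hat G. \tag{4}
$$

This is a convex quadratic program in $G$, since

$$
\|\hat R_G\|^2=\frac1{N^2}\sum_{i,j}\frac{\delta_i\delta_j}{\pi_i\pi_j}\iint(y-Y_i)(y'-Y_j)\min(m\pi_i,m'\pi_j)\,G(dy,dm)\,G(dy',dm').
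$$

Multiplying all the $\pi_i$ by a constant only rescales the criterion. The factorization (1) need not be identifiable, and we do not need $\hat G$ to approach $G_0$.

### 2.3 A Bayesian Bootstrap Version

Multiply the $i$th term of $\hat T$ by an independent standard exponential variable and recompute (4). Call the result $\theta^*$. Up to a normalization that only rescales the criterion, this applies (4) to a draw from the Bayesian bootstrap posterior (Rubin, 1981) for the joint distribution of the sampled response and inclusion probability.

## 3. Rates of Convergence

### 3.1 Set-up

Throughout, $C$ denotes a universal constant and

$$
r=\frac{2q}{2q+1},\qquad\text{with } r=1\text{ when }q=\infty.
$$

By *Poisson sampling* we mean that $\lambda=n/N$ is a known constant and the $\delta_i$ are independent given the population.

### 3.2 Main Result

We use four conditions.

**(A1)** (Independent noise) The population and inclusion probabilities are as described in Section 2 and (1).

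**(A2)** (Largest value of the noise) $\xi\le K$.

**(A3)** (Informative factor) $(EM^{-q})^{1/q}\le\Gamma$, where $q\in[1,\infty]$.

**(A4)** (Dependence in the design) For some $D\ge1$ and all real $a_1,\dots,a_N$,

$$
\operatorname{Var}\Big(\sum_ia_i\delta_i\ \Big|\ \text{population}\Big)\le D\sum_ia_i^2\pi_i .
$$

Condition (A2) allows the noise to come arbitrarily close to zero. When $\lambda$ is constant it holds automatically with $K=N/n$, because $\pi_i\le1$. Condition (A3) plays the role of the bound on smoothed probabilities in León-Novelo and Savitsky (2019), except that we do not average over the response. Condition (A4) holds with $D=1$ for Poisson sampling, and it holds when clusters of at most $D$ units are sampled independently. By Cauchy–Schwarz it also holds with $D=1+C_3$ under their pairwise condition $|\pi_{ij}/(\pi_i\pi_j)-1|\le C_3/N$.

**Theorem 2.** *Suppose (A1)–(A4) hold and $|Y|\le1$.*

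*(a) The estimator (4), which uses neither $K$ nor the law of $\xi$, satisfies*

$$
E(\hat\theta-\theta)^2\le 9\left(\frac{45\,DK\Gamma^2}{n}\right)^{r}.
$$

*The factor $9$ may be omitted when $q=\infty$.*

*(b) The posterior draw $\theta^*$ satisfies the same bound with $D+1$ in place of $D$.*

*(c) For $0<\alpha<1$, the interval*

$$
I=\Big\{\int y\,dG:\ G\in\mathcal G,\ \|\hat R_G\|^2\le\frac{8D}{\alpha N}\Big\}
$$

*contains $\theta$ with probability at least $1-\alpha$. Its expected squared length is at most $C\{DK\Gamma^2/(\alpha n)\}^r$.*

In particular, suppose that $\lambda$ is constant and that the smoothed probability $E(\pi\mid Z,M)=\lambda M$ is at least $1/\gamma$. Taking $q=\infty$, $\Gamma=\gamma\lambda$ and $K=1/\lambda$ gives

$$
E(\hat\theta-\theta)^2\le 45\,D\gamma^2/N.
$$

This bound does not involve the noise distribution at all.

The next result shows that the exponent $r$ and the powers of $K$ and $\Gamma$ cannot be improved. Under Poisson sampling, let $\mathcal R_2$ be the minimax mean squared error for $\theta$ over all populations satisfying (A1)–(A3) with $|Y|\le1$. Let $\mathcal R_1$ be the same risk when the estimator is also told the law of $\xi$.

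**Theorem 3.** *Let $j\in\{1,2\}$, $K\ge4$, $\Gamma\ge2$, $N\ge2Kn$ and $\Gamma^j\ge K^2$. Then*

$$
C^{-1}\min\Big(1,\frac{K\Gamma^j}{n}\Big)^r\le\mathcal R_j\le C\min\Big(1,\frac{K\Gamma^j}{n}\Big)^r .
$$

*If $q<\infty$, the condition $\Gamma^j\ge K^2$ may be dropped for $n\ge n_0(q,K,\Gamma)$. The bounds remain true if $M$ is required to be a function of an observed covariate in $[0,1]$.*

### 3.3 Intervals with Nominal Coverage

The interval in Theorem 2 is valid at every sample size but is conservative. A bias correction gives a normal limit. Consider Poisson sampling with $q=\infty$ and $N$ even, and split the units by the parity of their labels.

From the first half, with $N/2$ in place of $N$, compute $\hat R_G$, $\hat G$ and $\hat\theta$. Let $\hat\psi$ be the function of least norm in $L^2(0,\infty)$ satisfying

$$
\sup_{G\in\mathcal G}\Big|\langle\psi,\hat R_G(\lambda\,\cdot)\rangle-\int y\,dG+\hat\theta\Big|\le n^{-1/3}, \tag{5}
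$$

with $\hat\psi=0$ if there is none. Put $\hat\chi(p)=\int_0^p\hat\psi$. With $i$ ranging over the second half, define

$$
W_i=\frac{\delta_i}{\pi_i}\int(y-Y_i)\hat\chi(mp_i)\,d\hat G,\qquad
\tilde\theta=\hat\theta-\frac2N\sum_iW_i,\qquad
\hat s^2=\frac4{N^2}\sum_iW_i^2 .
$$

**Theorem 4.** *Fix a population distribution satisfying (A1)–(A3) with $q=\infty$, $|Y|\le1$ and $\operatorname{Var}(Y\mid M\xi)\ge v>0$. Under Poisson sampling with $n\to\infty$, the standard error $\hat s$ has exact order $n^{-1/2}$ in probability, and*

$$
(\tilde\theta-\theta)/\hat s\ \rightsquigarrow\ \mathrm{normal}(0,1).
$$

### 3.4 General Population Models and Posterior Consistency

Now let $Z$ be a general record with population distribution $F$. Let $\Phi$ be a finite class of functions bounded by one that contains the constant $1$. Write $\|h\|_{(c)}^2=\int_0^\infty h(u)^2\,d(u^c)$, so that $\|\cdot\|_{(1)}=\|\cdot\|$.

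Let $\mathcal G$ consist of the distributions of $(Z,M)$ obeying the same two constraints as before. Choose $\hat G\in\mathcal G$ to minimize $\max_{\phi\in\Phi}\|\hat R_{G,\phi}(\lambda\,\cdot)\|_{(2)}$ to within $n^{-1/2}$, and let $\hat F$ be its $Z$-marginal. The Rademacher complexity of the *unweighted* sample is defined by

$$
\mathfrak R^2=E\max_{\phi\in\Phi}\Big|\frac1n\sum_i\varepsilon_i\delta_i\phi(Z_i)\Big|^2,
$$

where the $\varepsilon_i$ are independent random signs.

**Theorem 5.** *Suppose (A1)–(A3) hold with $q=\infty$, under Poisson sampling.*

*(a) $\big\{E\max_{\phi\in\Phi}|\hat F\phi-F\phi|^2\big\}^{1/2}\le13\,K\Gamma^2\,\mathfrak R$.*

*(b) Let $Z=(X,Y)$ have population conditional density $f_0(y\mid x)$, and let $f_1,\dots,f_J$ be any $J\ge2$ candidate conditional densities. Put $d(f,f')=E\int|f(y\mid X)-f'(y\mid X)|\,dy$, with $X$ drawn from the population. There is an estimator $\hat f$ with*

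$$
E\,d(\hat f,f_0)\le3\min_jd(f_j,f_0)+CK\Gamma^2\sqrt{\frac{\log J}{n}} .
$$

In part (b) the response need not be bounded. A population model with a known $\epsilon_n$-net of at most $\exp(n\epsilon_n^2)$ points is therefore estimable in $L_1$ at rate $\epsilon_n$. This is the standard entropy rate for a simple random sample.

Finally, a fully Bayesian analysis fits the sample distribution $P_s$ of $(Z,\pi)$ given $\delta=1$. General contraction theory (Ghosal, Ghosh and van der Vaart, 2000) controls the Hellinger distance between sample distributions, given by $d_H^2=\int(\sqrt{dP_s}-\sqrt{dP_s'})^2$. The following inequality carries such a conclusion over to the population.

**Theorem 6.** *If two populations satisfy (A1)–(A3), each with its own constant $\lambda$, then*

$$
\|F-F'\|_{L_1}\le3\big\{4\Gamma\sqrt K\,d_H(P_s,P_s')\big\}^r .
$$

Suppose the truth and the support of the prior lie in this class, and the posterior for $P_s$ contracts at rate $\epsilon_n$. Then the posterior for $F$ contracts in $L_1$ at rate $\epsilon_n^r$, with no lower bound on the raw inclusion probabilities.

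## 4. Examples

### 4.1 The Weighted Mean

Take Poisson sampling with $N\ge2n$, let $M=1$, and let $Y$ be a fair sign. Let $\xi$ equal $1/n$ or $2-1/n$ with equal probabilities. With probability tending to $e^{-1/2}/2$, exactly one unit with $\xi=1/n$ is sampled. Its weight is $N$, while the other weights sum to $N\{1/2+o_P(1)\}$.

On that event the weighted mean is $\pm2/3+o_P(1)$, although $\theta=0$. So the weighted mean is not uniformly consistent over any of our classes with $K\ge2$.

### 4.2 Noise That Depends on the Response

Independence cannot be weakened to $E(\xi\mid Z,M)=1$. Take Poisson sampling with $N\ge2n$. Let $Y=\pm1$, with one value having probability $2/3$. Give half of this majority $p=\epsilon\in(0,1)$, and give everyone else $p=(3-\epsilon)/2$. Then $M=E(p\mid Y)\ge3/4$ and $\xi=p/M\le2$.

The two choices of majority give $\theta=\pm1/3$. Their samples can be coupled to agree unless a unit with $p=\epsilon$ is drawn, which has probability at most $n\epsilon/3$. Letting $\epsilon\to0$ shows that no estimator is uniformly consistent.

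### 4.3 Gamma and Lognormal Noise

Unbounded noise is compatible with (1) when $\lambda$ depends on the population. Assume (A1), (A3) and (A4). Choose any $K$ with $E(\xi\mathbf 1\{\xi\le K\})\ge1/2$, and put $\tau_K=E(\xi^{1/2}\mathbf 1\{\xi>K\})$. The same estimator (4) satisfies

$$
E(\hat\theta-\theta)^2\le C\{K\Gamma^2(D/n+\tau_K^2)\}^r . \tag{6}
$$

For gamma noise of any fixed shape, $\tau_K^2\le1/n$ holds with $K=O(\log n)$. For lognormal noise it holds with $\log K=O(\sqrt{\log n})$. In both cases the bound is $n^{-r+o(1)}$.

## 5. Discussion

The expectation of León-Novelo and Savitsky that smoothed inclusion probabilities should govern accuracy is correct when the noise is independent, and it needs no regression model for the weights. Small probabilities are harmless because of the symmetry in Lemma 7 below, which exchanges the small values of the noise for its large values. The large values are limited because probabilities cannot exceed one.

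Independence is a real assumption, as Section 4.2 shows. We also assume an i.i.d. population, and the estimator uses $q$ and $\Gamma$. Theorem 4 is a pointwise limit, and we do not claim that its variance is the smallest possible. We have not shown that a likelihood-based posterior attains the rate of Theorem 2 without smoothness: Theorem 2(b) concerns the Bayesian bootstrap, and Theorem 6 requires contraction for the sample distribution.

## Supplementary Material

Section S1 gives three enabling lemmas. Sections S2–S7 prove Theorems 1–6 and the bound (6).

### S1. Enabling Lemmas

Write $Sh(u)=Eh(u/\xi)$. We repeatedly use the scaling identity

$$
\|h(\cdot/a)\|_{(c)}=a^{c/2}\|h\|_{(c)},\qquad a>0. \tag{7}
$$

**Lemma 7** (Reflection). *Suppose $0<\xi\le K$ and $E\xi=1$. Let $x>0$ and $c\in\{1,2\}$. There are a probability measure $\nu$ on $(0,x)$ and a function $\psi$ with $\|\psi\|_{(c)}\le(K/x)^{c/2}$ such that*

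$$
\langle\psi,Sh\rangle_{(c)}=\int h\,d\nu\qquad\text{whenever }\|h\|_{(c)}<\infty .
$$

*Proof.* Put $S^*h(v)=E\{\xi^ch(\xi v)\}$. By (7) and Minkowski's inequality, $S$ and $S^*$ are bounded operators. Let $\xi'$ be an independent copy of $\xi$. Fubini's theorem and the substitution $u=\xi\xi'v$ give

$$
\|Sh\|_{(c)}^2=E\int h(u/\xi)h(u/\xi')\,d(u^c)
=E\,(\xi\xi')^c\int h(\xi'v)h(\xi v)\,d(v^c)=\|S^*h\|_{(c)}^2. \tag{8}
$$

Define $\nu$ by

$$
\int h\,d\nu=\frac{(K/x)^c}{E\xi^c}\int_0^{x/K}S^*h(v)\,d(v^c).
$$

This is a probability measure. It is carried by $(0,x)$, because $\xi v<x$ whenever $v<x/K$. Since $E\xi^c\ge1$, Cauchy–Schwarz and (8) give

$$
\Big|\int h\,d\nu\Big|\le(K/x)^{c/2}\|S^*h\|_{(c)}=(K/x)^{c/2}\|Sh\|_{(c)} .
$$

So $Sh\mapsto\int h\,d\nu$ is a well-defined bounded linear functional on the range of $S$. Take $\psi$ to be its Riesz representer in the closure of that range. ∎

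**Lemma 8** (Stability). *Under (A1)–(A3), for $G\in\mathcal G$ and $|\phi|\le1$,*

$$
\Big|\int\phi\,dG-E\phi(Z)\Big|\le3\big(\Gamma\sqrt K\,\|R_{G,\phi}\|\big)^r .
$$

*If $q=\infty$, then for each $c\in\{1,2\}$ there is a single $\psi$ with $\|\psi\|_{(c)}\le(K\Gamma^2)^{c/2}$ such that, for all such $G$ and $\phi$,*

$$
\langle\psi,R_{G,\phi}\rangle_{(c)}=\int\phi\,dG-E\phi(Z). \tag{9}
$$

*Proof.* In the notation of (3), put

$$
h(u)=E[\{\phi(Z')-\phi(Z)\}\mathbf 1\{MM'>u\}],\qquad h_0=\int\phi\,dG-E\phi(Z).
$$

Independence of $\xi$ gives $R_{G,\phi}=Sh$. Minkowski's inequality gives $\|h\|_{(c)}\le2E(MM')^{c/2}\le2$. Also $|h(u)-h_0|\le2\Pr(MM'\le u)$.

If $q=\infty$, then $h=h_0$ on $(0,\Gamma^{-2})$. Lemma 7 with $x=\Gamma^{-2}$ gives (9), and hence the first claim without the factor $3$.

If $q<\infty$, Markov's inequality gives $\Pr(MM'\le u)\le(\Gamma^2u)^q$. Put $\eta=\Gamma\sqrt K\|R_{G,\phi}\|$. Lemma 7 with $c=1$ and $x=t/\Gamma^2$ gives

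$$
|h_0|\le2t^q+\eta t^{-1/2}\qquad\text{for all }t>0 .
$$

Take $t=\eta^{2/(2q+1)}$, or let $t\to0$ if $\eta=0$. ∎

**Lemma 9** (Sampling error). *Assume (A1) and (A4). For $|\phi|\le1$ put $e_\phi=\|\hat T_\phi(\lambda\,\cdot)-T_\phi\|$. Then*

$$
Ee_\phi^2\le2D/n,\qquad E(\lambda e_\phi^2)\le2D/N,
$$

*and*

$$
\sup_{G\in\mathcal G}\|\hat R_{G,\phi}(\lambda\,\cdot)-R_{G,\phi}\|\le e_1+e_\phi . \tag{10}
$$

*Proof.* Given the population, $\hat T_\phi(\lambda u)$ has mean $T_N(u)=N^{-1}\sum_i\phi(Z_i)\mathbf 1\{p_i>u\}$. By (A4), its conditional variance integrates to at most

$$
\frac D{N^2}\sum_i\frac1{\lambda p_i}\int_0^\infty\mathbf 1\{p_i>u\}\,du=\frac D{N\lambda}.
$$

Hence $E(e_\phi^2\mid\text{population})\le D/(N\lambda)+\|T_N-T_\phi\|^2$. Moreover,

$$
E\|T_N-T_\phi\|^2\le N^{-1}\int_0^\infty\Pr(p>u)\,du=1/N.
$$

Both moment bounds follow, since $\lambda\le1$, $n\le N$ and $D\ge1$. Inequality (10) follows from (2), (7), Minkowski's inequality and $\int m^{1/2}dG\le1$. ∎

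Each of our criteria depends continuously on $G$ through finitely many functions $u\mapsto\int\phi(z)\mathbf 1\{m>u\}\,dG$ in a separable Hilbert space. The near-minimizers can therefore be chosen measurably from a fixed countable subset of $\mathcal G$.

### S2. Proof of Theorem 1

Take $\psi$ and $\nu$ from Lemma 7, and put $\chi(p)=\int_0^p\psi(u)\,d(u^c)$. This function is continuous, and Cauchy–Schwarz gives $|\chi(p)|\le(Kp/x)^{c/2}$.

For $h=\mathbf 1_{(0,m)}$ we have $Sh(u)=\Pr(m\xi>u)$. By Fubini's theorem,

$$
E\chi(m\xi)=\langle\psi,Sh\rangle_{(c)}=\nu((0,m)).
$$

This lies in $[0,1]$, and it equals one when $m\ge x$. ∎

### S3. Proof of Theorem 2 and of (6)

Put $e=e_1+e_\phi$ with $\phi(y)=y$. Lemma 9 gives $Ee^2\le8D/n$ and $E(\lambda e^2)\le8D/N$. By (7), $\|\hat R_G(\lambda\,\cdot)\|=\lambda^{-1/2}\|\hat R_G\|$.

(a) Since $G_0\in\mathcal G$ and $R_{G_0}=0$, (4) and (10) give

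$$
\|R_{\hat G}\|\le2e+(N\lambda)^{-1/2},\qquad
E\|R_{\hat G}\|^2\le\frac{(2\sqrt{8D}+1)^2}{n}\le\frac{45D}{n}. \tag{11}
$$

Apply Lemma 8 and Jensen's inequality. For $q=\infty$, use (9) with $c=1$.

(b) Let $\omega_i$ be the exponential multipliers. Given the population, $\delta_i\omega_i$ has mean $\pi_i$, and

$$
\operatorname{Var}\Big(\sum_ia_i\delta_i\omega_i\Big)=\operatorname{Var}\Big(\sum_ia_i\delta_i\Big)+\sum_ia_i^2\pi_i .
$$

The proof of (a) used only the conditional means and (A4). It therefore applies with $D+1$.

(c) The set $I$ is an interval because it is a linear image of a convex set. By (10), $\|\hat R_{G_0}\|^2\le\lambda e^2$, so Markov's inequality gives the coverage. Every $G$ in the set defining $I$ satisfies

$$
\|R_G\|\le e+\{8D/(\alpha N\lambda)\}^{1/2}.
$$

The right side has second moment at most $32D/(\alpha n)$. Lemma 8 and Jensen's inequality bound the length.

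For (6), replace $S$ by $S_Kh=E[h(\cdot/\xi)\mathbf 1\{\xi\le K\}]$. The proof of Lemma 7 with $c=1$ goes through with this indicator inserted in each expectation. Its normalizing constant is now at least $1/2$, so the bound on $\|\psi\|$ at most doubles. For the function $h$ of Lemma 8, (7) gives

$$
\|S_Kh\|\le\|R_G\|+\tau_K\|h\|\le\|R_G\|+2\tau_K.
$$

Thus the first claim of Lemma 8 holds with $2\|R_G\|+4\tau_K$ in place of $\|R_G\|$. Inequality (11) did not use (A2), and (6) follows. ∎

### S4. Proof of Theorem 3

**Upper bounds.** The estimator $0$ has risk at most one. For $j=2$, use Theorem 2(a).

For $j=1$, use $N^{-1}\sum_i\delta_iY_i\chi(p_i)/\pi_i$, with $\chi$ from Theorem 1 and $c=1$. Its variance is at most $K/(xn)$, and its absolute bias is at most $\Pr(M<x)$. For $q=\infty$, take $x=1/\Gamma$. For $q<\infty$ the bias is at most $(\Gamma x)^q$, and we take $\Gamma x=(K\Gamma/n)^{1/(2q+1)}$. In both cases the risk is at most $2(K\Gamma/n)^r$.

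**Two populations.** With the convention $1/\infty=0$, define $t\in(0,1]$, $b$ and $\rho$ by

$$
t^{j(2+1/q)}=\min(1,K\Gamma^j/n),\qquad b=t/4,\qquad\rho=\Gamma t^{-1/q}.
$$

Then $\rho^j\ge K^2$. This is the only use of $\Gamma^j\ge K^2$, and for $q<\infty$ it holds for all large $n$ without that condition.

Let $B_1$, $B_2$ and $L$ be independent, with $B_1\sim\text{Bernoulli}(b)$, $B_2\sim\text{Bernoulli}(2b)$ and

$$
\Pr(L=0)=2/K,\qquad\Pr(L=k)=(1-2/K)2^{-k}\quad(k\ge1).
$$

Let $Y\in\{-1,1\}$. For each $j$, define two populations by the following table, with $M$ and $\xi$ scaled to have mean one.

| $j$ | Population | $M\propto$ | $\xi\propto$ | $E(Y\mid B_1,B_2,L)$ |
|---|---|---|---|---|
| 1 | first | $\rho^{-B_1}$ | $\rho^{-L}$ | $B_1/2$ |
| 1 | second | $\rho^{-B_1}$ | $\rho^{-L}$ | $0$ |
| 2 | first | $\rho^{-B_1}$ | $\rho^{-B_2-2L}$ | $(1-b)B_1/2$ |
| 2 | second | $\rho^{-B_2}$ | $\rho^{-B_1-2L}$ | $(1-2b)B_2/4$ |

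In every row $\xi$ is independent of $(Y,M)$. For $j=1$ the two noise laws coincide.

The exponent in $\xi$ is zero with probability at least $1/K$, so $\xi\le K$. For $q=\infty$ we have $1/M\le\rho=\Gamma$. For $q<\infty$,

$$
EM^{-q}\le1+2b\rho^q=1+\Gamma^q/2\le\Gamma^q .
$$

Put $\ell=B_1+L$ if $j=1$, and $\ell=B_1+B_2+2L$ if $j=2$. In both populations,

$$
p=\rho^{-\ell}/E\rho^{-\ell}\le\rho^{-\ell}/\Pr(\ell=0)\le2K\rho^{-\ell}.
$$

Hence $\pi\le1$, and (A1)–(A3) hold.

**Their separation.** Put $\Delta=b^j/2$. For $j=2$, both populations give

$$
E[Y\mathbf 1\{B_1+B_2=0\}]=0,\qquad E[Y\mathbf 1\{B_1+B_2=1\}]=b(1-b)(1-2b)/2,
$$

while their values of $E[Y\mathbf 1\{B_1+B_2=2\}]$ differ by $b^2/2$. Therefore, for either $j$, the values of $E[Y\mathbf 1\{\ell=l\}]$ differ by $\Delta\Pr(L=k)$ at $l=j(k+1)$, $k\ge0$, and agree at all other $l$. In particular, the two means differ by $\Delta$.

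**Their divergence.** The law of $(\delta,\ell)$ is the same in both populations. Given $\ell$, each value of $Y$ has probability at least $1/4$. Also,

$$
\Pr\{\ell=j(k+1)\}\ge\tfrac38\Pr(L=k+1)\ge2^{-k-4}.
$$

Bound the Kullback–Leibler divergence for each unit's record $(\delta,\delta Y,\delta\pi)$ by its chi-squared divergence, and sum over the $N$ units. This gives

$$
\begin{aligned}
\mathrm{KL}&\le n\sum_{k\ge0}2K\rho^{-j(k+1)}\cdot\frac{2\Delta^2\Pr(L=k)^2}{2^{-k-4}}\\
&\le\frac{64nK\Delta^2}{\rho^j}\Big\{\frac4{K^2}+\sum_{k\ge1}(2\rho^j)^{-k}\Big\}
\le\frac{320\,n\Delta^2}{K\rho^j}\le5 .
\end{aligned}
$$

The third inequality uses $\rho^j\ge K^2$. The last uses $\Delta^2\le t^{2j}/64$ and the definition of $t$.

When $\mathrm{KL}\le5$, every test between the two laws has maximal error probability at least $e^{-5}/4$ (Tsybakov, 2009, Theorem 2.2). So $\mathcal R_j\ge e^{-5}\Delta^2/16$. Finally,

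$$
\Delta^2\ge t^{2j}/1024=\min(1,K\Gamma^j/n)^r/1024.
$$

**An observed covariate.** We use a randomization in the manner of Robins and Ritov (1997). Let $X$ be uniform on $[0,1]$, and divide this interval into $H$ equal cells. Regard each cell as a circle and choose in it, independently and uniformly, an arc. Its relative length is the success probability of the Bernoulli variable that determines $M$. Replace that variable by the indicator that $X$ lies in an arc.

Every choice of arcs gives an admissible population with the same $\theta$, and $M$ is now a function of $X$. Average over the arcs. Whenever the $N$ covariates fall in distinct cells, the indicators are i.i.d. Bernoulli variables whose law does not depend on the covariates. As $H\to\infty$, the two mixtures therefore converge in total variation to the two laws above, with independent uniform covariates appended. The same testing bound applies in the limit. ∎

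### S5. Proof of Theorem 4

**Convergence of $\hat\psi$.** Take $\psi$ from (9) with $c=1$. Let $\psi_0$ be its projection onto the closed span of $\{R_G:G\in\mathcal G\}$. Then $\psi_0$ does not depend on $n$, and it also satisfies (9).

By Lemma 9 and Theorem 2, the left side of (5) at $\psi_0$ is $O_P(n^{-1/2})$. So, with probability tending to one, $\psi_0$ is feasible and $\|\hat\psi\|\le\|\psi_0\|$. Then (5) and (10) give $\langle\hat\psi-\psi_0,R_G\rangle=o_P(1)$ for every $G\in\mathcal G$.

Approximating $\psi_0$ by finite linear combinations of the $R_G$ gives $\langle\hat\psi,\psi_0\rangle=\|\psi_0\|^2+o_P(1)$. Hence, with probability tending to one,

$$
\|\hat\psi-\psi_0\|^2\le2\|\psi_0\|^2-2\langle\hat\psi,\psi_0\rangle=o_P(1).
$$

From now on, condition on the first half. The $W_i$ are then i.i.d.

**Mean.** By (3), (9) and (11),

$$
EW_i=\langle\hat\psi,R_{\hat G}\rangle=\hat\theta-\theta+\langle\hat\psi-\psi_0,R_{\hat G}\rangle=\hat\theta-\theta+o_P(n^{-1/2}).
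$$

Thus

$$
\tilde\theta-\theta=-\frac2N\sum_i(W_i-EW_i)+o_P(n^{-1/2}). \tag{12}
$$

**Variance.** Write $W=(\delta/\pi)V$, where

$$
V=A(p)-YB(p),\qquad A(p)=\int y\hat\chi(mp)\,d\hat G,\qquad B(p)=\int\hat\chi(mp)\,d\hat G.
$$

Since $|\hat\chi(p)|\le\|\hat\psi\|p^{1/2}$, we have $|V|\le2\|\hat\psi\|p^{1/2}$. Therefore $\lambda EW^2=E(V^2/p)\le4\|\hat\psi\|^2$.

For a lower bound, put $\chi_0(p)=\int_0^p\psi_0$. Apply (9) to the two candidates that have the $m$-marginal of $\hat G$ and have $y\equiv1$ and $y\equiv-1$, respectively. Subtracting gives $E\int\chi_0(mp)\,d\hat G=1$. Hence $|EB(p)-1|\le\|\hat\psi-\psi_0\|$. By Cauchy–Schwarz and $Ep=1$,

$$
\lambda EW^2\ge v\,E\{B(p)^2/p\}\ge v\{EB(p)\}^2=v+o_P(1).
$$

The squared mean of $W$ is $O_P(1/n)$ and is negligible in comparison.

**Lindeberg condition.** Put $a=2\|\psi_0\|$. With probability tending to one, $|W|\le a\delta/(\lambda p^{1/2})$. For every $\epsilon>0$ we then have

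$$
\lambda E\big[W^2\mathbf 1\{|W|>\epsilon(N/\lambda)^{1/2}\}\big]\le a^2\Pr\{p<a^2/(\epsilon^2n)\}\to0,
$$

because $p>0$ has a fixed distribution. This condition gives the central limit theorem for the sum in (12). It also gives $\sum_iW_i^2/\{(N/2)EW^2\}\to1$ in probability, so that $n\hat s^2=2\lambda EW^2\{1+o_P(1)\}$. Both claims follow. ∎

### S6. Proof of Theorem 5

(a) Put $e^*=\max_{\phi\in\Phi}\|\hat T_\phi(\lambda\,\cdot)-T_\phi\|_{(2)}$. By (7) and $\int m\,dG\le1$,

$$
\|\hat R_{G,\phi}(\lambda\,\cdot)-R_{G,\phi}\|_{(2)}\le2e^*\qquad(G\in\mathcal G,\ \phi\in\Phi).
$$

Comparing $\hat G$ with $G_0$ and using (9) with $c=2$ gives

$$
\max_{\phi\in\Phi}|\hat F\phi-F\phi|\le K\Gamma^2(4e^*+n^{-1/2}). \tag{13}
$$

Let $\tau$ be a standard Cauchy variable. Then $pp'E(p/p')^{\mathrm i\tau}=\min(p,p')^2$. For a finite signed measure $\mu$ on $(0,\infty)$ with $\int p\,d|\mu|<\infty$, it follows that

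$$
\int_0^\infty\mu((u,\infty))^2\,d(u^2)=\iint\min(p,p')^2\,\mu(dp)\mu(dp')=E_\tau\Big|\int p^{1+\mathrm i\tau}\mu(dp)\Big|^2 .
$$

Apply this to the measure whose tail function is $\hat T_\phi(\lambda\,\cdot)-T_\phi$. Since $p_i/(N\pi_i)=1/n$,

$$
(e^*)^2\le E_\tau\max_{\phi\in\Phi}\Big|\frac1n\sum_i\big[\delta_i\phi(Z_i)p_i^{\mathrm i\tau}-E\{\delta\phi(Z)p^{\mathrm i\tau}\mid\tau\}\big]\Big|^2 .
$$

Fix $\tau$ and treat the real and imaginary parts separately. Symmetrization bounds the second moment of each by four times that of the corresponding Rademacher sum. By the contraction principle, multipliers in $[-1,1]$ do not increase the second moment of the norm of a Rademacher sum (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.4). Here the multipliers are $\cos(\tau\log p_i)$ and $\sin(\tau\log p_i)$.

Hence $E(e^*)^2\le8\mathfrak R^2$. Since $1\in\Phi$, we also have $\mathfrak R\ge n^{-1/2}$. Now (13) and $4\sqrt8+1<13$ prove (a).

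(b) We use the selection rule of Yatracos (1985). For $j<l$, put $A_{jl}=A_{lj}=\{(x,y):f_j(y\mid x)>f_l(y\mid x)\}$. For $j\ne l$, put

$$
\phi_{jl}(x,y)=\mathbf 1_{A_{jl}}(x,y)-\int\mathbf 1_{A_{jl}}(x,y')f_j(y'\mid x)\,dy'.
$$

Then $|\phi_{jl}|\le1$, and

$$
d(f_j,f_l)=2|F\phi_{jl}-F\phi_{lj}|,\qquad|F\phi_{jl}|\le d(f_j,f_0)/2 .
$$

Let $\Phi$ consist of these functions and the constant $1$. Let $\hat f=f_{\hat\jmath}$, where $\hat\jmath$ minimizes $\max_{l\ne j}|\hat F\phi_{jl}|$.

Let $k$ attain $\epsilon=\min_jd(f_j,f_0)$, and put $\zeta=\max_{\phi\in\Phi}|\hat F\phi-F\phi|$. If $\hat\jmath\ne k$, then

$$
|F\phi_{\hat\jmath k}|\le\max_{l\ne k}|\hat F\phi_{kl}|+\zeta\le\epsilon/2+2\zeta,\qquad|F\phi_{k\hat\jmath}|\le\epsilon/2.
$$

So in all cases $d(\hat f,f_0)\le3\epsilon+4\zeta$. The maximal inequality for finitely many sub-Gaussian variables, applied given the sample, gives $\mathfrak R^2\le C\log J/n$. Part (a) completes the proof. ∎

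### S7. Proof of Theorem 6

Label the populations so that $\lambda\le\lambda'$, and write $p=\pi/\lambda$ on the common sample space. By Bayes' rule,

$$
T_\phi(u)=\int\phi(z)\,p^{-1}\mathbf 1\{p>u\}\,dP_s .
$$

Define $T'_\phi$ by the same formula with $P_s'$. It is the corresponding curve of the second population, up to a constant factor and a dilation, neither of which depends on $\phi$. So the residual curve computed from $T'$ vanishes at $G'$, the law of $(Z,M)$ in the second population.

We have $\int p^{-1}dP_s=1$ and $\int p^{-1}dP_s'=\lambda/\lambda'\le1$. For $|\phi|\le1$, Minkowski's inequality and Cauchy–Schwarz give

$$
\|T_\phi-T_\phi'\|\le\int p^{-1/2}\,|dP_s-dP_s'|\le2\,d_H(P_s,P_s').
$$

As in (10), it follows that $\|R_{G',\phi}\|\le4\,d_H(P_s,P_s')$. Apply Lemma 8 and take the supremum over $|\phi|\le1$. ∎

## References

Beaumont, J.-F. (2008). A new approach to weighting and inference in sample surveys. *Biometrika* 95, 539–553.

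Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 56, 36–67.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2025). Noise-induced randomization in regression discontinuity designs. *Biometrika* 112.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Kim, J. K. and Skinner, C. J. (2013). Weighting in survey analysis under informative sampling. *Biometrika* 100, 385–398.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

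León-Novelo, L. G. and Savitsky, T. D. (2019). Fully Bayesian estimation under informative sampling. *Electronic Journal of Statistics* 13, 1608–1645. arXiv:1710.00019.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115, 1851–1860.

Morikawa, K., Kim, J. K. and Chang, W. (2026). Coherent and robust Bayesian inference under informative sampling via sample-level weight models. arXiv:2609.16225.

Morikawa, K., Terada, Y. and Kim, J. K. (2025). Semiparametric adaptive estimation under informative sampling. *Annals of Statistics* 53. arXiv:2208.06039.

Pfeffermann, D., Krieger, A. M. and Rinott, Y. (1998). Parametric distributions of complex survey data under informative probability sampling. *Statistica Sinica* 8, 1087–1114.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

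Rubin, D. B. (1981). The Bayesian bootstrap. *Annals of Statistics* 9, 130–134.

Sasaki, Y. and Ura, T. (2022). Estimation and inference for moments of ratios with robustness against large trimming bias. *Econometric Theory* 38, 66–112.

Savitsky, T. D. and Toth, D. (2016). Bayesian estimation under informative sampling. *Electronic Journal of Statistics* 10, 1677–1708.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43, 2982–2993.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 768–774.
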